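# On the Limits of Replication as a Substitute for Spatial Random Effects on Planar Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed map, replication within areas brings spatial and nonspatial random-effects models into agreement, and Lin and Warren (2026) turn this fact into a sample size threshold by comparing full conditional variances. We determine how far that threshold can be lowered, and how far it can be trusted, under strong spatial correlation. We consider balanced Gaussian data, one covariate that varies both within and between areas, and Leroux random effects on any connected planar map of bounded degree. The quantity $\ell=1/(1-\rho)$ tends to infinity and is at most the number of areas. For spatially unstructured Gaussian covariate means, and any tolerance below the between-area share of covariate variance, the threshold is optimal, including its leading constant, among all estimators that ignore where the areas lie. When the covariate means are instead an independent draw from the same Leroux model, the threshold stays bounded. Yet on every such map the coverage of the fully Bayesian nonspatial interval tends to zero if the number of observations per area is $o(\ell^{1/3})$. Explicit trees attain the exponent $1/3$, and we find the sharp exponent across a full scale of covariate smoothness.

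**Key words:** Areal data; Conditional autoregressive model; Coverage; Minimax lower bound; Planar graphs.

## 1. Introduction

Many studies record several individuals in each of a set of geographic areas. The analyst must then choose between independent area effects and a spatial prior, such as the conditional autoregressive (CAR) model of Leroux et al. (2000). The independent model is easier to fit, so it is useful to know when it is adequate.

Lin and Warren (2026) give a formal answer. With the map and parameters fixed, they show that the relative difference between the two full conditional variances of a regression coefficient is $O(m^{-1})$ in the within-area sample size $m$, and that the means differ by $O_p(m^{-1})$. Their replication threshold is the sample size beyond which the relative variance difference stays below a tolerance $\gamma$. They support it with simulations in which the area means of the covariate have no spatial structure.

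Two questions remain. The threshold concerns one nonspatial method, and another method might need less replication, for example by learning the distribution of the area effects. Also, agreement of reported variances does not imply that intervals cover. Both questions matter most when the spatial correlation parameter $\rho$ is near one.

The mechanism behind the second question is well known for single-level data. Similar dependence in a covariate and in the errors inflates the variance of least squares (Clifford et al. 1989, Paciorek 2010, Müller and Watson 2024), while a randomly assigned covariate is protected (Barrios et al. 2012). Closest to our work, Bhattacharya et al. (2024) express this inflation through covariance spectra, and our index $\Psi_\alpha$ below is a ratio of their type. These papers do not determine its smallest possible order over maps or the replication needed to overcome it. A separate literature studies confounding by unmeasured spatial variables (Gilbert et al. 2025, Huang 2026). Here the covariate is independent of the random effects, and the spatial model is correct.

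We make three contributions, all for balanced Gaussian data on bounded-degree planar maps with $n$ areas and $\ell=(1-\rho)^{-1}\le n$ tending to infinity. First, for unstructured Gaussian covariate means, we prove a minimax lower bound over all estimators that ignore the locations of the areas. It shows that the Lin–Warren threshold cannot be lowered by any fixed fraction when $\gamma$ is below the between-area share of covariate variance (Theorem 1). Second, we obtain the coverage of the nonspatial credible interval with its variance parameters integrated out, uniformly in the map and in $m$ (Proposition 2). Third, for a scale of spatially smooth Gaussian covariates, we show that coverage requires $m$ to grow polynomially in $\ell$ on every such map. We find the best possible exponent and construct maps that attain it (Theorem 2). Technical details are in the appendices.

## 2. Multilevel model on a planar map

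For areas $i=1,\ldots,n$ and observations $j=1,\ldots,m$, with $m\ge2$, let

$$
Y_{ij}=\beta_0+\beta_1x_{ij}+\theta_i+e_{ij},\qquad e_{ij}\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2),\qquad \boldsymbol\theta\sim\mathcal N_n(\mathbf 0,\tau_{sp}^2Q^{-1}).
\tag{1}
$$

Here $Q=\rho L+(1-\rho)I_n$, $L$ is the Laplacian of the adjacency graph, and $\mathbf x$, $\boldsymbol\theta$ and $\mathbf e$ are independent. Data are always generated from (1). The nonspatial working model takes the $\theta_i$ to be iid $\mathcal N(0,\tau_{ns}^2)$. Following Lin and Warren, we match the variances by $\tau_{ns}^2=\tau_{sp}^2\operatorname{tr}(Q^{-1})/n$ and write $\kappa=\tau_{ns}^2/\sigma^2$. The fully Bayesian nonspatial fit uses their priors: flat on $(\beta_0,\beta_1)$ and independent $\mathrm{IG}(a,b)$ on the two variances.

The covariate is centered, with $\mathbf x^\top\mathbf x=nm$. Its vector of area means is $\bar{\mathbf x}$, and $\delta=\|\bar{\mathbf x}\|^2/n$ is the between-area share of its variance.

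**Standing assumptions.** A *planar map* is a connected planar graph of maximum degree at most $\Delta$, where $\Delta\ge4$ is fixed. We assume

$$
2\le \ell\le n,\qquad \ell=(1-\rho)^{-1}.
$$

On a square lattice, $\ell$ is the order of the number of areas within one correlation length. The positive quantities $\sigma^2,\tau_{ns}^2,a,b,\gamma$ and the share $\delta\in(0,1)$ are fixed. Limits are taken along arbitrary sequences of planar maps with $\ell\to\infty$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on the map, $\ell$ or $m$. We write $\asymp_p$ when a ratio and its reciprocal are both bounded in probability.

Let $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $\mathbf u_k$. Define

$$
w_k=\frac1{\rho\lambda_k+1-\rho},\qquad v_k=\tau_{sp}^2w_k,\qquad d_k=(\mathbf u_k^\top\bar{\mathbf x})^2,\qquad T_p=\frac1n\sum_{k=2}^nw_k^p .
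$$

Kelner et al. (2011, Theorem 1.1) prove that $\lambda_k\le Ck/n$ for bounded-degree planar graphs. Connectedness gives $\lambda_k\ge c(k/n)^2$ for $k\ge2$ (Appendix A). Hence

$$
c\min\{\ell,n/k\}\le w_k\le\min\{\ell,C(n/k)^2\},\qquad 2\le k\le n .
\tag{2}
$$

Summing these bounds, and using $w_1=\ell\le n$, gives

$$
\log\ell\lesssim T_1\lesssim\sqrt\ell,\qquad \tau_{ns}^2=\tau_{sp}^2(T_1+\ell/n)\asymp\tau_{sp}^2T_1 .
\tag{3}
$$

We say that the covariate has *smoothness* $\alpha\in[0,\infty)$ if

$$
\bar{\mathbf x}\ \propto\ \sum_{k=2}^nw_k^{\alpha/2}\xi_k\mathbf u_k,\qquad \xi_k\overset{\rm iid}{\sim}\mathcal N(0,1),
$$

scaled so that $\|\bar{\mathbf x}\|^2=n\delta$. For $\alpha=\infty$ we take $\bar{\mathbf x}=\sqrt{n\delta}\,\mathbf u_2$. The deviations $x_{ij}-\bar x_i$ are independent of $\bar{\mathbf x}$ and exchangeable across areas. The case $\alpha=0$ covers Lin and Warren's setting C2, conditional on $\delta$. The case $\alpha=1$ is a centered Leroux field with the same $\rho$ as $\boldsymbol\theta$. Constants may depend on $\alpha$.

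Given the covariance parameters, and with $\boldsymbol\theta$ integrated out, the full conditional of $\beta_1$ is Gaussian under both models. Write $\mu(\rho)$ and $\mu(0)$ for the spatial and nonspatial means. With $\eta=\tau_{ns}^2+\sigma^2/m$, the precisions are (Lin and Warren 2026, Appendix D.1)

$$
\sigma_{\beta_1}^{-2}(\rho)=\frac{nm(1-\delta)}{\sigma^2}+\sum_{k=2}^n\frac{d_k}{v_k+\sigma^2/m},\qquad
\sigma_{\beta_1}^{-2}(0)=\frac{nm(1-\delta)}{\sigma^2}+\frac{n\delta}{\eta}.
\tag{4}
$$

The common first term is the precision of the within-area least squares estimator $\hat\beta_w$. The spatial mean $\mu(\rho)$ is the generalized least squares estimator, so it is unbiased with variance $\sigma^2_{\beta_1}(\rho)$. The Lin–Warren threshold $m^*_{\rm exact}$ is the least integer $m\ge2$ from which onward, with the $d_k$ held fixed,

$$
\left|\sigma^2_{\beta_1}(\rho)/\sigma^2_{\beta_1}(0)-1\right|\le\gamma .
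\tag{5}
$$

## 3. When the threshold cannot be lowered

### 3.1. Estimators that ignore the map

Throughout this section $\alpha=0$. Call an estimator *map-blind* if it is invariant under permutations of the $n$ area records $(x_{ij},Y_{ij})_{j\le m}$. This class contains fixed-effects estimators and posterior means under any exchangeable prior on $\boldsymbol\theta$, including nonparametric priors. We allow the estimator to use $\beta_0$, the covariance parameters and the graph. It lacks only the assignment of records to vertices. Define

$$
r_{\rm blind}(m)=\inf_{\hat\beta\ \text{map-blind}}\ \sup_{\beta_1}\ \mathrm E(\hat\beta-\beta_1)^2,\qquad r_{sp}(m)=\mathrm E\,\sigma^2_{\beta_1}(\rho),
$$

where expectations include the covariate. Since $\hat\beta_w$ is map-blind,

$$
r_{\rm blind}(m)\le\sigma^2/\{nm(1-\delta)\}.
\tag{6}
$$

We now prove a matching lower bound when $m\asymp T_1$. Put $\boldsymbol\varphi=\boldsymbol\theta/\tau_{sp}$ and $s=\sigma^2/(m\tau_{sp}^2)$. Then $s\asymp1$ by (3).

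Let $\pi$ be any random permutation such that $(\boldsymbol\theta,\pi)$ is independent of $(\mathbf x,\mathbf e)$. It may depend on $\boldsymbol\theta$. The area records of $(\mathbf x,\mathbf e)$ are exchangeable, so replacing each $\theta_i$ by $\theta_{\pi(i)}$ leaves the law of a map-blind estimator unchanged. We may therefore choose $\pi$ to make the area means uninformative.

Fix $\varepsilon\in(0,1)$, and let $\mathbf Z$ be an independent standard normal vector. Lemma B.3 uses planarity to construct such a $\pi$ together with an auxiliary vector $\boldsymbol\varphi''$. If $\mathcal J$ is the Fisher information matrix for location of $(\varphi_{\pi(i)})_{i\le n}+\sqrt s\,\mathbf Z$ given $\boldsymbol\varphi''$, then

$$
\limsup\ n^{-1}\,\mathrm E(s\operatorname{tr}\mathcal J)\le C\varepsilon .
\tag{7}
$$

Consider the permuted experiment in which $\boldsymbol\varphi''$ is also revealed. Given $(\mathbf x,\boldsymbol\varphi'')$, the within-area contrasts and the area means are independent location families with smooth densities. We have $\mathrm E(\bar{\mathbf x}\bar{\mathbf x}^\top)\preceq n\delta(n-1)^{-1}I_n$ and $\tau_{sp}^{-2}=ms/\sigma^2$. The Fisher information for $\beta_1$ is therefore

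$$
\mathcal I=\frac{nm(1-\delta)}{\sigma^2}+\frac{\mathrm E(\bar{\mathbf x}^\top\mathcal J\bar{\mathbf x})}{\tau_{sp}^2}\le\frac{nm}{\sigma^2}\{1-\delta+C\varepsilon+o(1)\},
$$

and it does not depend on $\beta_1$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of every estimator below by $(\mathcal I+\mathcal I_0)^{-1}$, where $\mathcal I_0$ is the Fisher information of a smooth, compactly supported prior. Widening the prior gives $r_{\rm blind}\ge1/\mathcal I$. Letting $\varepsilon\downarrow0$ and using (6) proves the following result.

**Proposition 1 (Minimax risk without the map).** *Under the standing assumptions, let $\alpha=0$, $\ell\to\infty$ and $m\asymp T_1$. Then*

$$
r_{\rm blind}(m)=\{1+o(1)\}\frac{\sigma^2}{nm(1-\delta)} .
$$

### 3.2. Optimality of the replication threshold

Let $m^*_{\rm blind}$ be the least integer $m\ge2$ from which onward

$$
1-r_{sp}(m)/r_{\rm blind}(m)\le\gamma .
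\tag{8}
$$

This is the Lin–Warren criterion with the best map-blind estimator in place of the nonspatial model. We compare it with $m^*_{\rm exact}$ evaluated at the expected projections $d_k=n\delta/(n-1)$, $k\ge2$. Assume $\gamma<\delta$, and put

$$
y=\frac{m\tau_{sp}^2}{\sigma^2},\qquad S(y)=\frac1{n-1}\sum_{k=2}^n\frac1{1+yw_k},\qquad H(y)=\frac{\delta S(y)}{1-\delta+\delta S(y)} .
$$

The function $H$ decreases from $\delta$ to $0$, so $H(y^\circ)=\gamma$ for a unique $y^\circ$. By (2), $S(y)\le C/y$ and $1-S(y)\le C\sqrt y$. Hence $y^\circ\asymp1$, and $m^\circ=y^\circ\sigma^2/\tau_{sp}^2\asymp T_1$. Since $w_k\asymp1$ for $k\ge n/2$, we also have $-H'\ge c$ on $[0,y^\circ]$.

Jensen's inequality and $w_1=\max_kw_k$ give $S(y)\ge(1+m\kappa)^{-1}$. By (4), the left side of (5) therefore equals

$$
\frac{\delta\{S(y)-(1+m\kappa)^{-1}\}}{1-\delta+\delta S(y)} .
$$

This is at most $H(y)$, and it equals $H(y)+O(m^{-1})$. Jensen's inequality also gives

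$$
r_{sp}(m)\ge\frac{\sigma^2}{nm\{1-\delta+\delta S(y)\}} .
\tag{9}
$$

With (6), this bounds the left side of (8) by $H(y)$. Both criteria thus hold for all $m\ge m^\circ$.

Now fix $\varepsilon\in(0,1)$ and take $m=\lfloor(1-\varepsilon)m^\circ\rfloor$, so that $H(y)\ge\gamma+c\varepsilon$. The weights $d_k/(n\delta)$ have a Dirichlet$(\frac12,\ldots,\frac12)$ distribution. The weighted average of the numbers $(1+yw_k)^{-1}\in[0,1]$ therefore has variance $O(1/n)$, and (9) is an asymptotic equality. By Proposition 1, the left sides of (5) and (8) are both $H(y)+o(1)$. Both criteria eventually fail at this $m$. Since $\varepsilon$ is arbitrary, both thresholds are asymptotic to $m^\circ$.

**Theorem 1 (Optimality among map-blind estimators).** *Under the standing assumptions, let $\alpha=0$ and $0<\gamma<\delta$, and evaluate $m^*_{\rm exact}$ at the expected projections. Along every sequence of planar maps with $\ell\to\infty$,*

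$$
\frac{m^*_{\rm blind}}{m^*_{\rm exact}}\to1,\qquad m^*_{\rm exact}\asymp T_1\gtrsim\log\ell .
$$

Thus no exchangeable random-effects distribution lowers the threshold by a fixed fraction. No sequence of planar maps keeps it bounded either.

## 4. When the threshold is not sufficient

### 4.1. Coverage of the nonspatial credible interval

We first condition on the covariate. The between-area estimator $\hat\beta_b=\bar{\mathbf x}^\top\bar{\mathbf Y}/(n\delta)$ is unbiased and independent of $\hat\beta_w$. Its variance under (1) is $(R\tau_{ns}^2+\sigma^2/m)/(n\delta)$, where

$$
R=\frac{\sum_{k\ge2}d_kv_k}{n\delta\,\tau_{ns}^2}.
$$

The nonspatial model acts as if $R=1$. Its conditional mean is the usual weighted combination (see Mundlak 1978),

$$
\mu(0)=(1-\omega)\hat\beta_w+\omega\hat\beta_b,\qquad \omega=\frac{\delta}{\delta+(1-\delta)(1+m\kappa)} .
$$

Adding the two variances shows that $\mu(0)\sim\mathcal N\{\beta_1,V\sigma^2_{\beta_1}(0)\}$, with

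$$
V=1-\omega+\omega\,\frac{R\tau_{ns}^2+\sigma^2/m}{\eta}=1+\frac{\omega\,m\kappa}{1+m\kappa}(R-1).
\tag{10}
$$

Let $\Phi$ be the standard normal distribution function and $z_*=\Phi^{-1}(0.975)$. The 95% full conditional interval has coverage exactly $2\Phi(z_*/\sqrt V)-1$. Appendix C shows that the nonspatial posterior of the two variances concentrates at $(\sigma^2,\tau_{ns}^2)$, although that model is misspecified. It then deduces the same formula for the marginal posterior.

**Proposition 2 (Coverage of the marginal posterior).** *Under the standing assumptions, as $\ell\to\infty$, the equal-tailed 95% credible interval for $\beta_1$ from the fully Bayesian nonspatial model has coverage*

$$
2\Phi(z_*/\sqrt V)-1+o(1),
$$

*uniformly over planar maps, $m\ge2$, and fixed covariates with between-area share $\delta$.*

### 4.2. Replication required on planar maps

Now let the covariate have smoothness $\alpha>0$, and define

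$$
\Psi_\alpha=\frac{T_{1+\alpha}}{T_1T_\alpha}\quad(\alpha<\infty),\qquad \Psi_\infty=\frac{w_2}{T_1}.
$$

For positive weights $a_k$ we have $\sum a_k\xi_k^2\asymp_p\sum a_k$. One direction is Markov's inequality. For the other, normalize to $\sum a_k=1$. A Chernoff bound then gives

$$
\Pr\Big(\sum a_k\xi_k^2\le\varepsilon\Big)\le \sqrt e\,\prod_k(1+a_k/\varepsilon)^{-1/2}\le\sqrt{e\varepsilon}.
$$

Applying this to the numerator and denominator of $R$, and using (3), gives $R\asymp_p\Psi_\alpha$. By (10),

$$
V-1\asymp_p\Psi_\alpha/m\qquad\text{whenever }\Psi_\alpha\to\infty .
\tag{11}
$$

It remains to find how small $\Psi_\alpha$ can be. First let $\alpha<\infty$. By (2), the indices $2\le k\le\lceil n/\ell\rceil+1$ all have $w_k\gtrsim\ell$. Therefore

$$
T_{1+\alpha}\gtrsim\ell^\alpha .
$$

Put $h=\max\{2,T_{1+\alpha}^{1/(2\alpha+1)}\}$. Then $T_{1+\alpha}\asymp h^{2\alpha+1}$ and $h\gtrsim\ell^{\alpha/(2\alpha+1)}$. Define

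$$
G_p(h)=\int_{1/h}^1t^{-2p}\,dt\ \asymp\
\begin{cases}1,&p<1/2,\\ \log h,&p=1/2,\\ h^{2p-1},&p>1/2.\end{cases}
$$

For $0<p<1+\alpha$, split the sum $T_p$ at $k=n/h$. Hölder's inequality bounds the first part, and the upper bound in (2) handles the second:

$$
T_p\le T_{1+\alpha}^{p/(1+\alpha)}\,h^{-1+p/(1+\alpha)}+C\int_{1/(2h)}^1t^{-2p}\,dt\lesssim h^{2p-1}+G_p(h)\lesssim G_p(h).
$$

Taking $p=1$ and $p=\alpha$ yields

$$
\Psi_\alpha\gtrsim h^{2\alpha}/G_\alpha(h)\gtrsim g_\alpha(\ell),\qquad
g_\alpha(\ell)=\begin{cases}\ell^{\,2\alpha^2/(2\alpha+1)},&0<\alpha<1/2,\\ \ell^{1/4}/\log\ell,&\alpha=1/2,\\ \ell^{\,\alpha/(2\alpha+1)},&1/2<\alpha<\infty.\end{cases}
$$

For $\alpha=\infty$, the bounds $w_2\gtrsim\ell$ and $T_1\lesssim\sqrt\ell$ give $\Psi_\infty\gtrsim g_\infty(\ell):=\ell^{1/2}$. In the other direction, $c\le w_k\le\ell$ gives $\Psi_\alpha\lesssim\ell^{\min(\alpha,1)}$.

The lower bound is attained by a binary tree with a path of about $\ell^{\alpha/(2\alpha+1)}$ vertices attached at each node, as Appendix D proves. Combining these bounds with (11) and Proposition 2 gives our second main result.

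**Theorem 2 (Sharp replication requirement for coverage).** *Under the standing assumptions, let the covariate have smoothness $\alpha\in(0,\infty]$.*

1. *Every planar map satisfies $g_\alpha(\ell)\lesssim\Psi_\alpha\lesssim\ell^{\min(\alpha,1)}$.*
2. *For every $n$ and every $\ell\in[2,n]$, some tree with $n$ vertices and maximum degree at most four has $\Psi_\alpha\asymp g_\alpha(\ell)$.*
3. *As $\ell\to\infty$, the coverage of the fully Bayesian nonspatial 95% interval, averaged over the covariate, tends to $0.95$ if and only if $m/\Psi_\alpha\to\infty$. It tends to zero if and only if $m/\Psi_\alpha\to0$.*

On a square lattice, $\lambda_k\asymp k/n$ for $k\ge2$. Hence $T_p$ has order $1$, $\log\ell$ or $\ell^{p-1}$ according as $p<1$, $p=1$ or $p>1$. The lattice therefore attains the upper bound up to logarithmic factors (Table 1).

**Table 1.** Order of the critical within-area sample size $\Psi_\alpha$.

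| Covariate smoothness | Most favorable planar map | Square lattice |
|---|---|---|
| $0<\alpha<1/2$ | $\ell^{2\alpha^2/(2\alpha+1)}$ | $\ell^\alpha/\log\ell$ |
| $\alpha=1/2$ | $\ell^{1/4}/\log\ell$ | $\ell^{1/2}/\log\ell$ |
| $1/2<\alpha<\infty,\ \alpha\ne1$ | $\ell^{\alpha/(2\alpha+1)}$ | $\ell^{\min(\alpha,1)}/\log\ell$ |
| $\alpha=1$ (Leroux field) | $\ell^{1/3}$ | $\ell/\log^2\ell$ |
| $\alpha=\infty$ (smoothest trend) | $\ell^{1/2}$ | $\ell/\log\ell$ |

### 4.3. Comparison with the variance threshold

By (4), the left side of (5) is at most

$$
\frac{\delta}{(1-\delta)m\kappa}\max\Big\{1,\ \frac{\tau_{ns}^2}{n\delta}\sum_{k\ge2}\frac{d_k}{v_k}\Big\}.
\tag{12}
$$

The variance criterion is thus controlled by a weighted harmonic mean of the $v_k$, whereas coverage depends on their weighted arithmetic mean.

For $1\le\alpha<\infty$, the second entry of the maximum is $\asymp_pT_1T_{\alpha-1}/T_\alpha$, which is at most one by Chebyshev's sum inequality. For $\alpha=\infty$ it has order $T_1/w_2\le1$. In addition, both precisions in (4) lie between $nm(1-\delta)/\sigma^2$ and $nm/\sigma^2$. The left side of (5) therefore never exceeds $\delta/(1-\delta)$, whatever covariance parameters are used.

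**Corollary 1 (Variance agreement without coverage).** *Under the standing assumptions, let $\alpha\in(0,\infty]$, $\ell\to\infty$ and $m=o\{g_\alpha(\ell)\}$. On every sequence of planar maps, the coverage of the fully Bayesian nonspatial interval tends to zero. Nevertheless, $m^*_{\rm exact}=O_p(1)$ if $\alpha\ge1$. If $\delta\le\gamma/(1+\gamma)$, then $m^*_{\rm exact}=2$ for every $\alpha$ and every plug-in estimate of the covariance parameters.*

The last statement covers Lin and Warren's two-stage procedure. The corollary is consistent with their convergence theorem, in which the map and $\rho$ are fixed.

## 5. Numerical illustration

Take a $50\times50$ lattice with $\rho=0.99$, $\kappa=1$, $\delta=1/2$ and $\gamma=0.05$. Let $\bar{\mathbf x}\propto\mathbf u_2$ be the cosine trend across the lattice. The eigenvalues of $L$ are $\lambda(j/50)+\lambda(k/50)$ for $0\le j,k<50$, where $\lambda(t)=4\sin^2(\pi t/2)\ge4t^2$. In particular, $w_2>71.8$.

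We bound monotone sums by integrals and use $\int_0^1\{A+\lambda(t)\}^{-1}dt=\{A(A+4)\}^{-1/2}\le(4A)^{-1/2}$. This gives

$$
\frac{\operatorname{tr}Q^{-1}}{n}\le\frac{100}{2500}+\frac1{0.99}\Big\{\frac{\sqrt{99}}{50}+\frac{\operatorname{arsinh}(2\sqrt{99})}{4}\Big\}<1.173 ,
$$

so $R>61$. By (12), $m^*_{\rm exact}\le20$. By (10), $V>1+60m/\{(m+1)(m+2)\}$.

At $m=20$ the reported variances agree within 5%. However, $V>3.59$, and the nonspatial 95% full conditional interval has coverage below 70%. The spatial full conditional interval has coverage exactly 95%. Reducing $V$ to $1.05$ requires more than 1,100 observations per area.

## 6. Discussion

Under strong correlation, the Lin–Warren threshold is the best possible for unstructured covariates. For smooth covariates it needs a second condition. By (10), $V\le1+\gamma$ whenever

$$
m\ge\frac{\delta(R-1)}{\gamma\kappa(1-\delta)},
$$

and this bound uses the same inputs as their threshold.

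The loss of coverage comes from the weight that the independent prior places on $\hat\beta_b$. The within-area estimator avoids it and has an exact $t$ interval on every map. For $\alpha\ge1$, the calculation in Section 4.3 shows that its variance exceeds the spatial one by a relative amount $O_p(m^{-1})$. Fixed area effects are therefore a safer nonspatial choice for such covariates.

Our results have several limits. The spatial benchmark uses the true covariance parameters, and we have not analyzed the marginal posterior of the spatial model. Theorem 1 gives no rate of convergence and does not address fixed $\rho$. For finite $\alpha$, the exponents in Theorem 2 assume that the covariate and the random effects share the same $\rho$. Unequal replication, several covariates and non-Gaussian outcomes are not treated.

## Appendix A. Lower bound on the eigenvalues

Bounds of this kind are known (see Lyons and Oveis Gharan 2018); we include a short proof. Fix $k\ge2$ and let $N=\lceil n/(k-1)\rceil\le4n/k$. Root a spanning tree. While at least $N$ vertices remain, remove a minimal subtree of descendants having at least $N$ vertices. Each removed piece has at most $\Delta N$ vertices. Attach any remainder to the last piece. This gives at most $k-1$ connected pieces, each of size at most $M=(\Delta+1)N$.

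Suppose $f$ sums to zero on each piece. Apply Cauchy–Schwarz along a path joining the minimum and maximum of $f$ in a piece. This bounds $\max f^2$ on that piece by $M$ times the sum of squared increments over its edges. Hence $\|f\|^2\le M^2f^\top Lf$. The Courant–Fischer theorem gives $\lambda_k\ge M^{-2}\gtrsim(k/n)^2$. ∎

## Appendix B. Construction of the permutation

Comparing a permuted vector with an independent sample is a classical device in compound decision theory (Hannan and Robbins 1955, Bickel and Klaassen 1986, Han and Niles-Weed 2024). Here we must show that the values of a dependent field are spread out at the scale of the noise on every planar map. Recurrence supplies this property.

### B.1. A consequence of recurrence

Benjamini and Schramm (2001, Theorem 1.1) prove that every distributional limit of finite connected planar graphs, with uniformly bounded degrees and uniformly chosen roots, is almost surely recurrent.

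**Lemma B.1.** *For every $\varepsilon>0$ there is $B=B(\varepsilon,\Delta)$ with the following property. On every planar map, all but at most $\varepsilon n$ vertices $i$ admit $f\in[0,1]^n$ with $f_i=1$, at most $B$ nonzero entries, and $f^\top Lf\le\varepsilon$.*

*Proof.* Otherwise choose a counterexample for each integer $B$. Since degrees are bounded, a subsequence has a distributional limit. Recurrence implies that its root almost surely admits a finitely supported $f$ with values in $[0,1]$, value one at the root, and energy at most $\varepsilon$. For some radius $r$, such an $f$ exists with support in the ball of radius $r$ with probability greater than $1-\varepsilon$. This event depends only on the ball of radius $r+1$. It therefore has probability greater than $1-\varepsilon$ far along the subsequence. The support has at most $\Delta^{r+1}$ vertices, which is a contradiction for large $B$. ∎

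### B.2. Fisher information near a Gaussian vector

The next lemma combines de Bruijn's identity with a Gaussian case of the Wasserstein continuity of entropy (Polyanskiy and Wu 2016).

**Lemma B.2.** *Let $\boldsymbol\Xi\sim\mathcal N_n\{\boldsymbol\mu,\operatorname{diag}(\nu_i)\}$ and $\mathrm E\|\mathbf X-\boldsymbol\Xi\|^2=nsq^2$. Let $\mathbf Z$ be standard normal and independent of both vectors. Let $\mathcal J_u$ be the Fisher information matrix for location of $\mathbf X+\sqrt u\,\mathbf Z$. Then, with $C$ absolute,*

$$
s\operatorname{tr}\mathcal J_s\le2\sum_i\frac{s}{\nu_i+s}+Cn(q+q^2).
$$

*Proof.* Write $\mathsf h$ for differential entropy. Let $K_u$ be the Kullback–Leibler divergence of $\mathbf X+\sqrt u\,\mathbf Z$ from $\boldsymbol\Xi+\sqrt u\,\mathbf Z$. The Gaussian density gives

$$
\mathsf h(\mathbf X+\sqrt u\,\mathbf Z)-\mathsf h(\boldsymbol\Xi+\sqrt u\,\mathbf Z)=-K_u+\frac12\sum_i\frac{\mathrm E(X_i-\mu_i)^2-\nu_i}{\nu_i+u}.
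$$

Joint convexity of the divergence gives $0\le K_u\le nsq^2/(2u)$. With $q_i^2=\mathrm E(X_i-\Xi_i)^2$, the $i$th summand has absolute value at most

$$
\frac{2\sqrt{\nu_i}\,q_i+q_i^2}{\nu_i+u}\le \frac{q_i}{\sqrt u}+\frac{q_i^2}{u}.
$$

The two entropies thus differ by at most $Cn(q+q^2)$ for $u\in[s/2,s]$.

De Bruijn's identity (Stam 1959) states that $\frac{d}{du}\mathsf h(\mathbf X+\sqrt u\,\mathbf Z)=\frac12\operatorname{tr}\mathcal J_u$. Adding independent noise cannot increase Fisher information, so $\operatorname{tr}\mathcal J_u$ is nonincreasing. Integrating over $[s/2,s]$ gives

$$
\frac s4\operatorname{tr}\mathcal J_s\le\frac12\sum_i\log\frac{\nu_i+s}{\nu_i+s/2}+Cn(q+q^2).
$$

Each logarithm is at most $s/(\nu_i+s)$. ∎

### B.3. The coupling

**Lemma B.3.** *Under the standing assumptions, let $\ell\to\infty$, $s\asymp1$ and $\boldsymbol\varphi\sim\mathcal N_n(\mathbf 0,Q^{-1})$. For each $\varepsilon\in(0,1)$ there are a random permutation $\pi$ and a random vector $\boldsymbol\varphi''$, defined jointly with $\boldsymbol\varphi$, for which (7) holds with $C$ independent of $\varepsilon$.*

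*Proof.* Take $B$ from Lemma B.1. Put $t=\varepsilon/B$ and $Q_t=Q+tI_n$. Write $\boldsymbol\varphi=\boldsymbol\varphi'+\boldsymbol\varphi''$, where the summands are independent centered Gaussian vectors with covariances $Q_t^{-1}$ and $Q^{-1}-Q_t^{-1}$.

*Variances of the first summand.* Let $\nu_i=(Q_t^{-1})_{ii}$, so that $(\Delta+1+t)^{-1}\le\nu_i\le1/t$. Suppose $\ell\ge B/\varepsilon$. If $f$ is the function of Lemma B.1 for vertex $i$, Cauchy–Schwarz gives

$$
\nu_i\ge\frac{f_i^2}{f^\top Q_tf}\ge\frac1{\varepsilon+(t+1/\ell)B}\ge\frac1{3\varepsilon}.
$$

Consequently

$$
\frac1n\sum_i\frac s{\nu_i+s}\le\varepsilon+3\varepsilon s .
\tag{B.1}
$$

*Empirical distributions.* The variables $\zeta_i=\varphi_i'/\sqrt{\nu_i}$ are standard normal. Their covariance matrix has operator norm at most $C_t=(\Delta+1+t)/t$. For a fixed set $I$, let $F_I$ be the empirical distribution of $(\zeta_i)_{i\in I}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\int f\,dF_I\le C_t/|I|$ for every 1-Lipschitz $f$.

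The mean measure of $F_I$ is $\mathcal N(0,1)$. Hence $F_I$ converges weakly in probability to $\mathcal N(0,1)$ as $|I|\to\infty$, and $\mathrm E\int_{|z|>M}z^2\,dF_I$ is uniformly small for large $M$. These two facts imply, for the quadratic Wasserstein distance $W_2$,

$$
\mathrm E\,W_2^2\{F_I,\mathcal N(0,1)\}\to0\qquad\text{as }|I|\to\infty,
\tag{B.2}
$$

uniformly over sets and maps for fixed $t$. The same holds for an iid standard normal sample.

*Grouping.* Group together the vertices that share the pair $(\lfloor\varphi_i''/\varepsilon\rfloor,\lfloor\sqrt{\nu_i}/\varepsilon\rfloor)$. The groups depend only on $\boldsymbol\varphi''$ and are independent of $\boldsymbol\zeta$. Since $\operatorname{Var}\varphi_i''\le\ell\le n$, we have $\mathrm E\max_i|\varphi_i''|\le\sqrt{2n\log(2n)}$. The expected number of groups is therefore $o(n)$. For any fixed $M$, the expected fraction of vertices in groups of size at most $M$ tends to zero.

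*Rearranging.* Draw iid standard normal variables $Z_i'$, independent of everything else. Within each group, choose $\pi$ so that $\zeta_{\pi(i)}$ has the same rank as $Z_i'$. Matching by rank attains the $W_2$ distance between the two empirical distributions. Its square has conditional mean at most four in every group, and this mean tends to zero in large groups by (B.2). Hence

$$
n^{-1}\mathrm E\sum_i(\zeta_{\pi(i)}-Z_i')^2\to0 .
$$

Set $X_i=\varphi_{\pi(i)}$ and $\Xi_i=\varphi_i''+\sqrt{\nu_i}\,Z_i'$. Since $i$ and $\pi(i)$ lie in the same group,

$$
|X_i-\Xi_i|\le\varepsilon+\varepsilon|\zeta_{\pi(i)}|+t^{-1/2}|\zeta_{\pi(i)}-Z_i'| .
$$

Thus $\limsup n^{-1}\mathrm E\|\mathbf X-\boldsymbol\Xi\|^2\le6\varepsilon^2$.

Given $\boldsymbol\varphi''$, the vector $\boldsymbol\Xi$ is Gaussian with covariance $\operatorname{diag}(\nu_i)$. Apply Lemma B.2 conditionally and take expectations. Jensen's inequality, (B.1) and $s\asymp1$ give (7). ∎

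## Appendix C. Marginal posterior of the nonspatial model

We prove Proposition 2 along an arbitrary sequence of maps, covariates and values of $m$, which gives the stated uniformity. Tildes denote working parameter values. Put $D=\hat\beta_b-\hat\beta_w$.

### C.1. Residual sums of squares

Let $E_w$ be the within-area residual sum of squares. It has law $\sigma^2\chi^2_N$ with $N=n(m-1)-1\ge n-1$, so $E_w/N\to\sigma^2$ in probability.

Let $\mathbf z$ have coordinates $\mathbf u_k^\top(\bar{\mathbf Y}-\hat\beta_w\bar{\mathbf x})$, $k\ge2$. Split $\|\mathbf z\|^2=B_0+B_1$, where $B_1=n\delta D^2$ is the squared component in the direction of the covariate. By (3), $\max_kv_k/n\lesssim1/\log\ell\to0$. It follows that $\mathrm ED^2\to0$, so $B_1=o_p(n)$.

The quantity $n^{-1}\sum_{k\ge2}\{\mathbf u_k^\top(\boldsymbol\theta+\bar{\mathbf e})\}^2$ has mean $\eta+o(1)$ and variance $2n^{-2}\sum_{k\ge2}(v_k+\sigma^2/m)^2=o(1)$. Also, $\|(\hat\beta_w-\beta_1)\bar{\mathbf x}\|^2=O_p(1)$. Hence $\hat\eta=B_0/(n-1)$ satisfies $\hat\eta-\eta\to0$ in probability.

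### C.2. Concentration of the variance parameters

With flat priors on the coefficients, the integrated likelihood is proportional to the likelihood of the error contrasts (Harville 1974). Here these are the within-area residuals and $\mathbf z$, which are independent.

Under the working model, the covariance of $\mathbf z$ has eigenvalue $\tilde\eta=\tilde\tau^2+\tilde\sigma^2/m$ orthogonally to the covariate. Along the covariate its eigenvalue is $\tilde\eta+\tilde\sigma^2\delta/\{m(1-\delta)\}$, which lies in $[\tilde\eta,\tilde\eta/(1-\delta)]$. The posterior of $(\tilde\sigma^2,\tilde\tau^2)$ is therefore proportional to $\Lambda\,d\Pi_1$, where

$$
\Pi_1=\mathrm{IG}(a+N/2,\,b+E_w/2)\otimes\mathrm{IG}(a,b)
$$

and, with $\psi(t)=t-1-\log t$,

$$
\sqrt{1-\delta}\,\exp\Big(-\frac{B_1}{2\tilde\eta}\Big)\le\Lambda\,\exp\Big\{\frac{n-1}2\psi(\hat\eta/\tilde\eta)\Big\}\le1 .
$$

In particular, $\Lambda\le1$. Fix $\varepsilon>0$. For some $c>0$, the following hold with probability tending to one.

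- A Chernoff bound for the gamma distribution gives $\Pi_1(|\tilde\sigma^2-\sigma^2|>\varepsilon)\le e^{-cn}$.
- If $|\tilde\sigma^2-\sigma^2|\le\varepsilon<|\tilde\tau^2-\tau_{ns}^2|$, then $|\tilde\eta-\eta|>\varepsilon/2$, so $\Lambda\le e^{-cn}$.
- On a sufficiently small fixed neighborhood of $(\sigma^2,\tau_{ns}^2)$, we have $\Lambda\ge e^{-cn/2}$. This neighborhood has $\Pi_1$-mass bounded away from zero.

The posterior probability that either variance is more than $\varepsilon$ from its target is thus $O(e^{-cn/2})$ on these events.

### C.3. The credible interval

The marginal posterior of $\beta_1$ is a mixture, over the two variances, of the laws

$$
\mathcal N\Big(\hat\beta_w+\tilde\omega D,\ \frac{\tilde\sigma^2(1-\tilde\omega)}{nm(1-\delta)}\Big).
$$

The ratio $\tilde\omega/\omega$ lies between $1$ and $\kappa/\tilde\kappa$ for every $m$, and $\omega\le\delta$. By Section C.2, there is $\varepsilon_n\to0$ such that, with probability tending to one, components of total mass at least $1-\varepsilon_n$ have two properties. Their means are within $\varepsilon_n\omega|D|$ of $\mu(0)$, and their standard deviations are within a factor $1\pm\varepsilon_n$ of $\sigma_{\beta_1}(0)$.

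Since $V\ge1-\omega\ge1-\delta$, we have $\omega D=\mu(0)-\hat\beta_w=O_p\{\sqrt V\sigma_{\beta_1}(0)\}$. Bounding the mixture distribution function above and below by those of the retained components shows that the interval has endpoints

$$
\mu(0)\pm z_*\sigma_{\beta_1}(0)+o_p\{\sqrt V\sigma_{\beta_1}(0)\}.
$$

The variable $\{\mu(0)-\beta_1\}/\{\sqrt V\sigma_{\beta_1}(0)\}$ is exactly standard normal, so Proposition 2 follows. ∎

## Appendix D. Extremal trees

We prove part 2 of Theorem 2. For $n<8$ a path suffices, since all quantities are of constant order. For $n\ge8$, let $h=\lceil\ell^{\alpha/(2\alpha+1)}\rceil$, reading the exponent as $1/2$ if $\alpha=\infty$. Then $2\le h\le\sqrt\ell+1$ and $K=\lfloor n/h\rfloor\ge2$.

Divide the $n$ vertices into $K$ paths, each with between $h$ and $2h$ vertices. Call one end of each path its head, and number the heads $1,\ldots,K$. Join head $i$ to head $\lfloor i/2\rfloor$ for $i\ge2$. The heads form a binary tree, and the whole graph is a tree of maximum degree at most four.

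*Upper bound on $T_{1+\alpha}$.* Given $k\ge2$, choose $j\ge0$ with $2^{j+1}\le k<2^{j+2}$. Let $f$ vanish on all heads of depth at most $j$. This imposes at most $k-1$ constraints. For an edge $e$ between heads, let $t_e$ be the depth of its lower endpoint. For a head $u$ of depth greater than $j$, weighted Cauchy–Schwarz gives

$$
f_u^2\le3\sum_e2^{(t_e-j)/2}(\nabla_ef)^2 ,
$$

where the sum runs along the path from $u$ up to depth $j$. At most $2K2^{-t_e}$ heads lie below $e$. Summing over heads gives

$$
\sum_uf_u^2\le6K2^{-j}f^\top Lf\le24(K/k)f^\top Lf .
$$

On the path with head $u$, the sum of $f^2$ is at most $4hf_u^2$ plus $8h^2$ times the sum of squared increments along that path. Thus $\|f\|^2\le(96n/k+8h^2)f^\top Lf$. The Courant–Fischer theorem gives $\lambda_k^{-1}\le96n/k+8h^2$. Together with (2),

$$
w_k\lesssim\min\{\ell,n/k\}+\min\{h^2,(n/k)^2\}.
$$

For $\alpha<\infty$, summation yields $T_{1+\alpha}\lesssim\ell^\alpha+h^{2\alpha+1}\asymp h^{2\alpha+1}$.

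*Lower bound on $T_p$.* Delete the rows and columns of $L$ that belong to heads. What remains is block diagonal with $K$ blocks. A block of size $h'\ge h-1$ is the Laplacian of a path with one end grounded. Its $i$th eigenvalue is $4\sin^2\{(2i-1)\pi/(4h'+2)\}$, which is at most $(\pi i/h)^2$ for $i<h$.

Cauchy interlacing gives $\lambda_{iK}\le(\pi i/h)^2$. Since $1/\ell\lesssim h^{-2}$, we obtain $w_k\gtrsim(h/i)^2$ for $(i-1)K<k\le iK$. Each such range contains at least $K-1\gtrsim n/h$ indices $k\ge2$. Therefore, for $p>0$,

$$
T_p\gtrsim\frac1h\sum_{i=1}^{h-1}(h/i)^{2p}\ge G_p(h).
$$

For $\alpha<\infty$, these bounds give $\Psi_\alpha\lesssim h^{2\alpha}/G_\alpha(h)\asymp g_\alpha(\ell)$. For $\alpha=\infty$, they give $\Psi_\infty\le\ell/T_1\lesssim\ell/h\le\sqrt\ell$. Part 1 of Theorem 2 supplies the reverse inequalities. ∎
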